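# Doubly exponential convergence of Bayesian optimization with exact evaluations under Matérn and squared-exponential priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a function $f$ on $[0,1]^d$ from exact evaluations. The model is a fixed Gaussian process whose kernel is either Matérn of smoothness $\nu>2$ or squared-exponential. Exponential rates are known for specially designed partitioning algorithms when $f$ is a sample path of this process. We determine the almost-sure rates of three standard policies, used without modification.

The simple regret of GP-UCB is almost surely at most $\exp(-\lambda^n)$ for all large $n$, with an explicit $\lambda>1$. The same rate holds for every function in the reproducing-kernel Hilbert space with quadratic growth at its maximizer. Thompson sampling is also doubly exponential when the maximizer is interior. No policy is faster than $\exp(-C2^n)$ unless the maximizer is a vertex. Outside that case, the almost-sure query complexity is therefore $\Theta(\log\log(1/\varepsilon))$. Expected improvement is slower: for Matérn priors and an interior maximizer, its regret is almost surely $\exp(-\Theta(n^{2\nu/d}))$.

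The upper bounds come from estimating one Gram determinant in two orders, by query time and by distance to the maximizer. No condition on the geometry of the query points is needed.

## 1 Introduction

Let $\mathcal X=[0,1]^d$, $d\ge1$, and let $f:\mathcal X\to\mathbb R$ be continuous. A policy selects points $x_1,x_2,\ldots$ sequentially and observes $f(x_t)$ without noise. Its simple regret is
$$
r_n:=\max_{\mathcal X}f-\max_{t\le n}f(x_t).
$$
Bayesian optimization chooses each point from the posterior of a Gaussian process (GP). We ask how fast $r_n$ tends to zero on a typical objective, that is, on almost every sample path of a smooth prior.

**Historical background.** Three widely used selection rules are expected improvement (EI; Mockus et al., 1978; Jones et al., 1998), the upper confidence bound rule (GP-UCB; Srinivas et al., 2010), and Thompson sampling (Russo and Van Roy, 2014). Each maximizes a single criterion over the whole domain. None has a local phase or a device for keeping its interpolation points well spread.

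**Previous results.** For smooth sample paths, de Freitas et al. (2012) prove the high-probability rate $\exp\{-cn/(\log n)^{d/4}\}$. Their algorithm is a branch-and-bound variant of GP-UCB that evaluates a full lattice in a shrinking region. Later work replaces the lattice by tree partitions (Wang et al., 2014; Kawaguchi et al., 2015; Tran-The et al., 2021), with rates that are at best exponential.

For the standard rules, the sharpest bounds are worst-case bounds over a ball of the reproducing-kernel Hilbert space (RKHS). See Bull (2011) and Vazquez and Petit (2026) for EI, Iwazaki (2025) and Liu (2027) for GP-UCB, and Wang et al. (2026) for Thompson sampling. Such bounds cannot improve on the minimax rates. These are $n^{-\nu/d}$ for Matérn kernels and, for deterministic methods, $\exp\{-\Theta(n^{1/d}\log n)\}$ for the squared-exponential kernel.

To our knowledge, two questions have remained open since the work of de Freitas et al. Do the standard rules themselves converge exponentially on smooth sample paths? What is the best rate that they, or any other policy, can attain? We answer both, up to the constant in the top exponent.

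**Related work.** Superlinear convergence is classical for local interpolation methods in one variable (Brent, 1973). In several variables, the usual analyses require the interpolation points to remain uniformly poised (Conn et al., 2009). One can enforce this by adding finite-difference Newton steps to a global search. Our results show that GP-UCB needs no such addition.

Products of power functions are used to analyze greedy interpolation by Wenzel et al. (2023). Vazquez and Petit (2026) bound ranked posterior standard deviations by passing to subsequences and estimating Gram determinants. We use that technique, and their determinant–width inequality in the analysis of EI. Barthelmé and Usevich (2021) expand kernel determinants for points that coalesce at a single scale. Our determinant bound allows a different scale for every point. The lower bound of order two is an average-case counterpart of the root-finding barrier of Brent et al. (1973).

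**Main results.** Put $p:=(d+1)(d+2)/2$. For $0<\alpha\le1$, let $\lambda_\alpha>1$ solve
$$
\lambda^{p-1}(\lambda-1)=\frac{\alpha}{d+2}. \tag{1.1}
$$
Write $\lambda_\star$ for the solution at $\alpha=\min\{1,\nu-2\}$, with $\nu=\infty$ for the squared-exponential kernel. The following hold almost surely for all large $n$.

- GP-UCB satisfies $r_n\le\exp(-\lambda^n)$ for every fixed $\lambda\in(1,\lambda_\star)$ (Theorem 4.2).
- If the maximizer is interior, Thompson sampling satisfies $r_n\le\exp(-\lambda^{n/50})$ for the same $\lambda$ (Theorem 4.3).
- If the maximizer is not a vertex, every policy satisfies $r_n\ge\exp(-C\min\{2,\nu-1\}^n)$ (Theorem 5.1).
- If the maximizer is interior and $\nu<\infty$, EI satisfies $\log(1/r_n)\asymp n^{2\nu/d}$ (Theorems 4.4 and 5.2).

Thus EI is at least exponential exactly when $d\le2\nu$. Theorem 4.1 gives a deterministic version of the GP-UCB bound.

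**Regret bounds from determinants.** GP-UCB queries a point at distance $\rho$ from the maximizer only if its posterior standard deviation is at least of order $\rho^2$. The product of these standard deviations is the square root of a Gram determinant. A Taylor expansion at the maximizer shows that all but $p$ of the points contribute a factor of at most $C\rho^{2+\alpha}$ to that product. The two estimates are compatible only if the sorted values of $\log(1/\rho)$ grow geometrically.

**Scope and organization.** The kernel is fixed and the criteria are maximized exactly. Section 2 gives the setting, and Section 3 proves the geometric estimates. Sections 4 and 5 contain the upper and lower bounds, and Section 6 discusses their limits. The longer proofs are in the appendices.

## 2 Setting and preliminary results

The positive constants $c,C$ may change from line to line. In almost-sure statements they may depend on the realization, but never on a time index or a candidate point.

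### 2.1 Kernels and power functions

Let $k$ be an isotropic Matérn kernel of smoothness $\nu>2$, or the squared-exponential kernel, with unit diagonal and a fixed lengthscale. Let $\mathcal H$ be its RKHS on $\mathbb R^d$. In the Matérn case, $\mathcal H$ is $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm.

Fix $0<\alpha<\min\{1,\nu-2\}$. We call a kernel *$\alpha$-regular* if restriction to $\mathcal X$ maps its RKHS continuously into $C^{2,\alpha}(\mathcal X)$. The kernel $k$ is $\alpha$-regular by the Sobolev embedding. The paths of $\operatorname{GP}(0,k)$ also belong to $C^{2,\alpha}(\mathcal X)$ (Da Costa et al., 2023), and their norm has Gaussian tails by Fernique's theorem.

For a kernel $\kappa$ and a finite set $Y$, the power function is
$$
P^\kappa_Y(x):=\operatorname{dist}\bigl(\kappa(\cdot,x),\operatorname{span}\{\kappa(\cdot,y):y\in Y\}\bigr)
=\sup\{g(x):\|g\|_{\kappa}\le1,\ g|_Y=0\}.
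$$
It decreases when $Y$ grows. If $\kappa$ is $\alpha$-regular, then $P^\kappa_Y(x)\le C\operatorname{dist}(x,Y)$. Gram–Schmidt orthogonalization gives
$$
\det[\kappa(y_i,y_j)]_{i,j\le m}^{1/2}=\prod_{j=1}^mP^\kappa_{\{y_1,\ldots,y_{j-1}\}}(y_j). \tag{2.1}
$$

A smooth bump of unit height and radius $h\le\sqrt d$ has norm $O(h^{-\nu'})$ in $H^{\nu'+d/2}$. Hence a Matérn kernel $k_{\nu'}$ of smoothness $\nu'$ satisfies
$$
P_Y^{k_{\nu'}}(x)\ge c\operatorname{dist}(x,Y)^{\nu'},\qquad x\in\mathcal X,\quad\varnothing\ne Y\subset\mathcal X. \tag{2.2}
$$

Write $X_t:=\{x_1,\ldots,x_t\}$. Let $\mu_t$, $k_t$ and $s_t=P^k_{X_t}$ be the posterior mean, covariance and standard deviation. The analysis also uses the $\alpha$-regular kernel $\tilde k:=k+k_{2+\alpha}$ and its power function $\tilde s_t:=P^{\tilde k}_{X_t}$. A squared power function is a minimum over weights of an expression that is linear in the kernel. It is therefore superadditive in the kernel, and (2.2) gives
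$$
s_t(x)+\operatorname{dist}(x,X_t)^{2+\alpha}\le C\tilde s_t(x). \tag{2.3}
$$

### 2.2 Policies

A policy chooses $x_{t+1}$ as a measurable function of the history $\mathcal F_t$ and of randomness independent of $f$. Put $f_t^+:=\max_{i\le t}f(x_i)$. After an arbitrary fixed design of $n_0\ge1$ points, the three rules maximize the following criteria over $\mathcal X$, with measurable tie-breaking.

- **GP-UCB:** $\mu_t+\beta_ts_t$.
- **Thompson sampling:** $g_t:=\mu_t+\xi'_t$, where $\xi'_t$ is a fresh draw from $\operatorname{GP}(0,k_t)$.
- **EI:** $\operatorname{EI}_t(x):=\mathsf E_Z\bigl(\mu_t(x)+s_t(x)Z-f_t^+\bigr)_+$, where $Z\sim\mathcal N(0,1)$.

### 2.3 Quadratic growth and confidence bounds

We say that $f$ has *quadratic growth* if, for some $x^\star\in\mathcal X$ and $c_f>0$,
$$
\Delta(x):=f(x^\star)-f(x)\ge c_f\,\rho(x)^2,\qquad \rho(x):=\|x-x^\star\|,\quad x\in\mathcal X. \tag{2.4}
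$$
Put $\rho_t:=\min_{i\le t}\rho(x_i)$. If $f$ is also Lipschitz, then
$$
c_f\rho_t^2\le r_t\le C\rho_t. \tag{2.5}
$$

**Lemma 2.1 (Quadratic growth of sample paths).** *A sample path of $\operatorname{GP}(0,k)$ almost surely has quadratic growth.*

*Proof.* See Appendix A.1. ∎

The maximizer is interior with positive probability, because the support of the prior contains $k(\cdot,z)$, where $z$ is the center of $\mathcal X$.

The usual confidence bounds on a continuous domain have a discretization error that is polynomial in $1/t$. This is too large for our purpose. In the next bound, the error shrinks near the data. Set
$$
b_t:=\sqrt{5\log t},\qquad h_t(x):=\min\{\operatorname{dist}(x,X_t),\,t^{-1/d}\}.
$$

**Lemma 2.2 (Confidence bound near the data).** *Suppose that $\xi_t$ has conditional law $\operatorname{GP}(0,k_t)$ given $\mathcal F_t$. Almost surely, for all large $t$,*
$$
|\xi_t(x)|\le b_ts_t(x)+Cb_th_t(x)^{2+\alpha}\qquad\text{for all }x\in\mathcal X.
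$$

*Proof.* See Appendix A.2. ∎

The lemma applies to $\xi'_t$, and to $f-\mu_t$ when $f\sim\operatorname{GP}(0,k)$.

## 3 From Gram determinants to distances from the maximizer

In this section, $\kappa$ is any $\alpha$-regular kernel and $x^\star$ is any point of $\mathcal X$. The constants do not depend on $x^\star$.

### 3.1 A determinant bound with several scales

**Lemma 3.1 (Gram determinants near a point).** *Let $m\ge p$. Suppose that the distances of $y_1,\ldots,y_m\in\mathcal X$ to $x^\star$, once sorted, are $1\ge u_1\ge\cdots\ge u_m>0$. Then*
$$
\frac{\det[\kappa(y_i,y_j)]^{1/2}}{\prod_{j=1}^mu_j^2}\le C^m\,u_m^{-(d+2)}\prod_{j=1}^{m-p}u_j^{\alpha}.
$$

*Proof.* Taylor's formula at $x^\star$ gives
$$
\kappa(\cdot,y)=A_0+A_1(y)+A_2(y)+R(y).
$$
Here $A_i$ represents the functional that returns the Taylor term of degree $i$, and $R$ represents the remainder. By regularity, $\|A_i\|\le C\rho(y)^i$ and $\|R(y)\|\le C\rho(y)^{2+\alpha}$. As $y$ varies, the vectors $A_0,A_1,A_2$ stay in fixed subspaces of dimensions at most $1$, $d$ and $d(d+1)/2$. These three numbers sum to $p$.

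The square root of the determinant is the norm of $\kappa(\cdot,y_1)\wedge\cdots\wedge\kappa(\cdot,y_m)$. Expand this exterior product into $4^m$ terms. A nonzero term has at most one factor $A_0$, at most $d$ factors $A_1$, and at least $m-p$ factors $R$. Its norm is at most the product of the norms of its factors.

Divide each factor by the corresponding $\rho(y_j)^2$. Up to $C^m$, the factors $A_0$ and $A_1$ then contribute at most $u_m^{-2-d}$, the factors $A_2$ at most one, and the factors $R$ at most $\prod_{j\le m-p}u_j^\alpha$. ∎

### 3.2 Admissible sequences

**Definition 3.2.** Let $\Lambda\ge2$. A finite sequence $(y_j)$ in $\mathcal X$ is *$\Lambda$-admissible* for $\kappa$ if
$$
\rho(y_j)^2\le\Lambda\,P^\kappa_{\{y_1,\ldots,y_{j-1}\}}(y_j)\qquad\text{for every }j.
$$

Deleting points can only increase a power function, so every subsequence of an admissible sequence is admissible. The same observation underlies Lemma 4.2 of Vazquez and Petit (2026).

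**Proposition 3.3 (Length of admissible sequences).** *Let $1<\lambda<\lambda_\alpha$. There are $K,c,C>0$, independent of $\Lambda$, such that every $\Lambda$-admissible sequence has the following properties.*

1. *At most $C\Lambda^{d(2K+1)}$ of its points satisfy $\rho>\Lambda^{-K}$.*
2. *If $N\ge1$ of its points satisfy $\rho\le\Lambda^{-K}$, then one of them satisfies $\rho\le\exp(-c\lambda^N)$.*

*Proof.* At each point in part 1, the power function is at least $\Lambda^{-2K-1}$. These points are therefore $c\Lambda^{-2K-1}$-separated, and a volume comparison bounds their number.

For part 2, take $K\ge2$. We may assume that no point equals $x^\star$. Let $\ell_1\le\cdots\le\ell_N$ be the sorted values of $\log(1/\rho)$ at the $N$ points, and put $S_m:=\ell_1+\cdots+\ell_m$. Each $\ell_j$ is at least $K\log\Lambda>1$.

Fix $2p\le m\le N$. Among the $N$ points, take the $m$ farthest from $x^\star$, in their original order. They form an admissible sequence. By (2.1), the ratio in Lemma 3.1 is at least $\Lambda^{-m}$. Taking logarithms gives
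$$
(d+2)\ell_m\ge\alpha S_{m-p}-m\log(C\Lambda).
$$
Moreover, $m\le2(m-p)\le2S_{m-p}/(K\log\Lambda)$. Thus $m\log(C\Lambda)\le C'S_{m-p}/K$, with $C'$ independent of $K$ and of $\Lambda\ge2$.

Put $\theta:=\lambda^{p-1}(\lambda-1)$, which is smaller than $\alpha/(d+2)$. For $K$ large enough, we obtain
$$
\ell_m\ge\theta S_{m-p},\qquad\text{hence}\qquad S_m\ge S_{m-1}+\theta S_{m-p}.
$$
The sequence $\lambda^{m-2p}$ satisfies this recursion with equality, and $S_m\ge1\ge\lambda^{m-2p}$ for $1\le m<2p$. By induction, $S_m\ge\lambda^{m-2p}$ for all $m\le N$. Therefore $\ell_N\ge\theta\lambda^{N-3p}$ when $N\ge2p$. Smaller values of $N$ are covered by decreasing $c$. ∎

### 3.3 Matérn kernels

For GP-UCB and Thompson sampling, $\Lambda$ is polylogarithmic in $n$, and part 1 is sufficient. For EI, $\Lambda$ is polynomial in $n$, and the exponent matters.

**Proposition 3.4 (Distant points for Matérn kernels).** *Let $\kappa$ be Matérn of smoothness $\nu>2$, and fix $K>0$. A $\Lambda$-admissible sequence has at most $C\Lambda^{d/\nu}$ points with $\rho>\Lambda^{-K}$.*

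*Proof.* See Appendix B. ∎

## 4 Rates for GP-UCB, Thompson sampling and EI

### 4.1 GP-UCB

**Theorem 4.1 (GP-UCB in the RKHS).** *Let $\|f\|_{\mathcal H}\le B$, and suppose that (2.4) holds. Run GP-UCB with a constant multiplier $\beta\ge B$. For every $1<\lambda<\lambda_\star$,*
$$
r_n\le C\exp(-c\lambda^n),\qquad n\ge1.
$$
*The constants depend only on $k,d,\beta,c_f,n_0$ and $\lambda$.*

*Proof.* Choose $\alpha$ with $\lambda<\lambda_\alpha$. The bound $|f-\mu_t|\le Bs_t$ and the selection rule give
$$
f(x^\star)\le\mu_t(x_{t+1})+\beta s_t(x_{t+1})\le f(x_{t+1})+2\beta s_t(x_{t+1}).
$$
The post-initial queries are thus admissible for $k$ with $\Lambda=\max\{2,2\beta/c_f\}$. In Proposition 3.3 we have $N\ge n-C$, and (2.5) gives the claim for $n>C$. Enlarging the constant covers the remaining $n$. ∎

**Theorem 4.2 (GP-UCB on sample paths).** *Let $f\sim\operatorname{GP}(0,k)$. Suppose that $b_t\le\beta_t\le(\log t)^{O(1)}$ for large $t$. For every $1<\lambda<\lambda_\star$, GP-UCB almost surely satisfies*
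$$
r_n\le\exp(-\lambda^n)\qquad\text{for all large }n.
$$

The continuous-domain schedule of Srinivas et al. (2010) meets this condition. Our $\beta_t$ is the square root of theirs.

*Proof.* Choose $\alpha$ and $\lambda'$ with $\lambda<\lambda'<\lambda_\alpha$. Let $t$ be large, and put $x:=x_{t+1}$. Lemmas 2.1 and 2.2, together with the selection rule, give
$$
c_f\rho(x)^2\le\Delta(x)\le2\beta_ts_t(x)+Cb_t\{h_t(x)^{2+\alpha}+h_t(x^\star)^{2+\alpha}\}.
$$
We treat the last term in two cases.

- If $\rho_t\ge2\rho(x)$, then $h_t(x^\star)\le\rho_t\le2\operatorname{dist}(x,X_t)$.
- Otherwise, $h_t(x^\star)^{2+\alpha}\le4\rho(x)^2t^{-\alpha/d}$. Since $b_tt^{-\alpha/d}\to0$, the term is absorbed into the left-hand side.

In both cases, (2.3) yields $\rho(x)^2\le C\beta_t\tilde s_t(x)$.

Hence, for some finite $t_0$, the sequence $(x_t)_{t_0<t\le n}$ is admissible for $\tilde k$ with $\Lambda=(\log n)^{O(1)}$. Proposition 3.3 applies with $N=n-o(n)$ and gives $\rho_n\le\exp(-c\lambda'^{\,n-o(n)})$. The claim follows from (2.5). ∎

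### 4.2 Thompson sampling

**Theorem 4.3 (Thompson sampling on sample paths).** *Let $f\sim\operatorname{GP}(0,k)$ and $1<\lambda<\lambda_\star$. Almost surely on the event that $x^\star$ is interior, Thompson sampling satisfies*
$$
r_n\le\exp(-\lambda^{n/50})\qquad\text{for all large }n.
$$

*Proof.* See Appendix C.2. ∎

**Proof idea.** A single query need not satisfy the admissibility inequality, because it may exploit an improvement that the model already predicts accurately. Once that improvement has been collected, any further predicted improvement must come from uncertainty. With probability at least $1/20$, one of two consecutive queries therefore satisfies the inequality. We have not optimized the constant $50$.

### 4.3 Expected improvement

**Theorem 4.4 (EI on Matérn sample paths).** *Let $k$ be Matérn with $\nu>2$, and let $f\sim\operatorname{GP}(0,k)$. Almost surely on the event that $x^\star$ is interior, EI satisfies*
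$$
r_n\le\exp(-cn^{2\nu/d})\qquad\text{for all large }n.
$$

*Proof.* See Appendix C.3. ∎

**Proof idea.** One query from each consecutive pair again forms an admissible sequence, now with $\Lambda$ of order $\sqrt{\log(1/r_n)}$. The queries close to $x^\star$ number only $O(\log\log(1/r_n))$. The rate is set by the distant queries, which Proposition 3.4 counts.

## 5 Lower bounds

If $x^\star$ is a vertex, a policy that first queries all the vertices has zero regret. Apart from this case, doubly exponential convergence cannot be improved.

**Theorem 5.1 (Lower bound for every policy).** *Let $f\sim\operatorname{GP}(0,k)$. For every policy, almost surely on the event that $x^\star$ is not a vertex,*
$$
r_n\ge\exp\bigl(-C\min\{2,\nu-1\}^n\bigr),\qquad n\ge1.
$$

**Theorem 5.2 (Lower bound for EI).** *In the setting of Theorem 4.4, almost surely on the event that $x^\star$ is not a vertex, EI satisfies*
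$$
r_n\ge\exp(-Cn^{2\nu/d}),\qquad n\ge1.
$$

*Proofs.* See Appendix D. ∎

**Proof idea.** A query very close to $x^\star$ has a very small partial derivative. Given the past, that derivative is Gaussian, so it is rarely much smaller than its standard deviation. Test functions that vanish on the data bound this standard deviation from below. For EI there is a further constraint: a local query must offer as much expected improvement as the center of the largest empty ball.

## 6 Discussion

Theorems 4.2 and 5.1 show that GP-UCB reaches accuracy $\varepsilon$ in $\Theta(\log\log(1/\varepsilon))$ evaluations on almost every smooth sample path whose maximizer is not a vertex. No policy improves on this by more than a constant factor, and that factor depends only on $d$ and $\nu$.

We do not determine the best base of the inner exponential. It lies between $\lambda_\star$ and $\min\{2,\nu-1\}$. Equation (1.1) gives $\lambda_\star\approx1.22$ for $d=1$ and $\nu\ge3$, and $\log\lambda_\star\sim2d^{-2}\log d$ as $d\to\infty$. Both endpoints are $1+\Theta(\nu-2)$ as $\nu\downarrow2$. Remark D.1 shows that the distance to the maximizer cannot decrease doubly exponentially when $1<\nu\le2$.

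EI is minimax-rate optimal over Matérn RKHS balls (Vazquez and Petit, 2026), yet it is eventually much slower than GP-UCB on typical paths. The reason is that EI continues to explore globally at a level tied to the accuracy it has already reached.

The sample-path bounds start at a random time, so they do not give the same rates for the expected regret. The upper bounds for Thompson sampling and EI are proved only for interior maximizers. All results assume exact arithmetic and no nugget.

## Appendix A. Sample-path estimates

### A.1 Proof of Lemma 2.1

We use a tilting argument that is standard in the study of generic optimization problems (see Drusvyatskiy and Lewis, 2011). Let $\varphi(x):=x\exp(-\|x\|^2/R^2)$. For large $R$, this map is $C^1$-close to the identity on $\mathcal X$, so $\|\varphi(x)-\varphi(y)\|\ge\|x-y\|/2$ there. The Fourier transforms of its components are multiples of $\omega_i\exp(-R^2\|\omega\|^2/4)$. These components therefore belong to $\mathcal H$ for large $R$.

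Fix a continuous $f$. The function $F(w):=\max_{\mathcal X}(f+w\cdot\varphi)$ is convex and Lipschitz on $\mathbb R^d$. By Alexandrov's theorem, for almost every $w$ there are $v\in\mathbb R^d$ and $C>0$ such that
$$
F(w+u)\le F(w)+v\cdot u+C\|u\|^2
$$
for small $u$. Since $F$ is Lipschitz, this holds for all $u$ after enlarging $C$. Taking $u=(\varphi(x)-v)/(2C)$ gives
$$
f(x)+w\cdot\varphi(x)\le F(w)-\frac{\|\varphi(x)-v\|^2}{4C}.
$$
At a maximizer $x^\star$ of the left-hand side, this forces $\varphi(x^\star)=v$. Thus $f+w\cdot\varphi$ has quadratic growth.

By Fubini's theorem, there is a deterministic $w$ for which this holds for almost every sample path. The laws of $f$ and $f+w\cdot\varphi$ are equivalent by the Cameron–Martin theorem. ∎

### A.2 Proof of Lemma 2.2

Condition on $\mathcal F_t$. Add to $X_t$ a grid of at most $t$ points with fill distance $O(t^{-1/d})$. The resulting set has at most $2t$ points, and every $x$ is within $Ch_t(x)$ of one of them.

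For each point $z$ of this set, let $T_z\xi_t$ be the quadratic Taylor polynomial of $\xi_t$ at $z$. It has $p$ jointly Gaussian coefficients. Hence $T_z\xi_t(x)=w_z(x)\cdot N_z$, where $N_z$ is a standard normal vector of dimension at most $p$ and $\|w_z(x)\|$ is the standard deviation of $T_z\xi_t(x)$.

The functional $g\mapsto g(x)-T_zg(x)$ has norm at most $C\|x-z\|^{2+\alpha}$ on $\mathcal H$. This norm bounds its prior standard deviation, and hence its posterior standard deviation. Therefore $\|w_z(x)\|\le s_t(x)+C\|x-z\|^{2+\alpha}$, and
$$
|\xi_t(x)|\le\|N_z\|\bigl\{s_t(x)+C\|x-z\|^{2+\alpha}\bigr\}+C\|\xi_t\|_{C^{2,\alpha}}\|x-z\|^{2+\alpha}.
$$

A union bound gives
$$
\mathsf P\bigl(\max_z\|N_z\|>b_t\bigr)\le2t\,\mathsf P(\chi_p^2>5\log t)=O(t^{-5/4}).
$$
Since $k-k_t$ is positive semidefinite, Anderson's inequality and Fernique's theorem give $\mathsf P(\|\xi_t\|_{C^{2,\alpha}}>Cb_t)=O(t^{-2})$ for a deterministic $C$. Both bounds are uniform in the history, and the Borel–Cantelli lemma completes the proof. ∎

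## Appendix B. Proof of Proposition 3.4

For $D\subset\mathcal X$, define the Kolmogorov width
$$
d_i(D):=\inf_{\dim V\le i}\ \sup_{y\in D}\operatorname{dist}(\kappa(\cdot,y),V).
$$
Lemma 5.2 of Vazquez and Petit (2026) states that, for a bounded kernel and all $y_1,\ldots,y_m\in D$,
$$
\det[\kappa(y_i,y_j)]^{1/2}\le(2e)^{m/2}\prod_{j=1}^md_{\lfloor j/2\rfloor}(D). \tag{B.1}
$$

We first bound the widths of a ball. The spectral representation identifies $\kappa(\cdot,y)$ with $e^{\mathrm i\omega\cdot y}$ in $L^2(S(\omega)\,d\omega)$, where $S(\omega)\le C\|\omega\|^{-2\nu-d}$. Fix an integer $q>\nu$. For $\|y-z\|\le h$, approximate this function by
$$
\mathbf 1_{\{\|\omega\|\le1/h\}}\,e^{\mathrm i\omega\cdot z}\sum_{j<q}\frac{(\mathrm i\omega\cdot(y-z))^j}{j!}.
$$
As $y$ varies, the approximants stay in a space whose dimension depends only on $q$ and $d$. The squared error is at most
$$
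\int\min\{1,(h\|\omega\|)^{2q}\}\,S(\omega)\,d\omega\le Ch^{2\nu}.
$$
Now cover $D_R:=\{x\in\mathcal X:\rho(x)\le R\}$ by $O((R/h)^d)$ balls of radius $h\le R$. This gives an integer $i_0$, independent of $R$, such that $d_i(D_R)\le CR^\nu i^{-\nu/d}$ for $i\ge i_0$. For smaller $i$ we use $d_i\le1$.

Suppose that $m$ points of the admissible sequence lie in the shell $R/2<\rho\le R$. Their successive power-function values are at least $\varepsilon:=R^2/(4\Lambda)$. Put $j_0:=2i_0$. If $m\ge2j_0$, then (2.1), (B.1) and the inequality $j!\ge(j/e)^j$ yield
$$
\varepsilon^{j_0}\le\bigl(CR^\nu m^{-\nu/d}/\varepsilon\bigr)^{m-j_0}.
$$
If the quantity in parentheses exceeds $1/2$, then $m\le CR^d\varepsilon^{-d/\nu}$. Otherwise, $m-j_0\le j_0\log_2(1/\varepsilon)$. For $R\ge\Lambda^{-K}$, we thus have in all cases
$$
m\le C(R^{\nu-2}\Lambda)^{d/\nu}+C\log\Lambda.
$$
Sum over the $O(\log\Lambda)$ radii $R=2^{-j}\sqrt d\ge\Lambda^{-K}$. The first terms form a geometric series because $\nu>2$. The total is at most $C\Lambda^{d/\nu}+C(\log\Lambda)^2\le C'\Lambda^{d/\nu}$. ∎

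## Appendix C. Thompson sampling and EI

### C.1 The gradient at the best observed point

Since $\mu_t=\mathsf E[f\mid\mathcal F_t]$, Doob's maximal inequality gives
$$
\sup_t\|\mu_t\|_{C^2}<\infty\qquad\text{almost surely}. \tag{C.1}
$$
Let $a_t$ be the earliest query at which $f$ equals $f_t^+$. Let $G_{t,i}$ be the posterior standard deviation of $\partial_if(a_t)$, and define
$$
A_t:=\max_{i\le d}\bigl\{|\partial_i\mu_t(a_t)|+G_{t,i}\bigr\}.
$$

**Lemma C.1.** *Almost surely on the event that $x^\star$ is interior and $r_t\to0$, we have $a_t\to x^\star$ and, for large $t$,*
$$
c\,r_t/b_t^2\le A_t^2\le C.
$$

*Proof.* Quadratic growth implies that $a_t\to x^\star$ and that the Hessian of $f$ at $x^\star$ is negative definite. Hence $\|\nabla f(a_t)\|^2\ge c\rho(a_t)^2\ge c'r_t$ for large $t$.

Apply Lemma 2.2 to $f-\mu_t$ at $a_t+\eta e_i$, divide by $\eta$, and let $\eta\downarrow0$. Since $f(a_t)$ has been observed, this gives $|\partial_i(f-\mu_t)(a_t)|\le b_tG_{t,i}$. Thus $|\partial_if(a_t)|\le b_tA_t$ for every $i$, which proves the lower bound. The upper bound follows from (C.1) and the finite prior variance of $\partial_if$. ∎

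### C.2 Proof of Theorem 4.3

*Consistency.* Given $\mathcal F_t$, the functions $f$ and $g_t$ are independent and identically distributed. Also, $\xi'_t$ vanishes on $X_t$. Therefore
$$
\mathsf Er_{t+1}\le\mathsf E\Delta(x_{t+1})=\mathsf E\xi'_t(x_{t+1})\le C\bigl(\mathsf E\|\xi'_t\|_{C^1}^2\bigr)^{1/2}\bigl(\mathsf E\operatorname{dist}(x_{t+1},X_t)^2\bigr)^{1/2}.
$$
The first factor is bounded. The distance tends to zero along every sequence in a compact set. Hence $\mathsf Er_t\to0$, and $r_t\to0$ almost surely by monotonicity.

*Successful pairs.* Call an even time $t\ge n_0$ *successful* if both of the following hold:

1. $\max g_t\ge\max\mu_t$;
2. $\|\xi'_{t+1}\|_{C^2}\le C_0$ and $\max_i|\partial_ig_{t+1}(a_{t+1})|\ge A_{t+1}$.

Condition on $f$ and on all earlier draws. The first event has probability at least $1/2$, as one sees by evaluating $g_t$ at a maximizer of $\mu_t$. Given also the draw at time $t$, the derivative inequality has probability at least $\mathsf P(Z\ge1)>0.15$. By Anderson's inequality, a deterministic $C_0$ can be chosen so that the norm inequality fails with probability at most $0.05$.

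Each even time is thus successful with conditional probability at least $1/20$. By Azuma's inequality and the Borel–Cantelli lemma, there are almost surely at least $n/40-o(n)$ successful times $t\le n-2$.

*An admissible sequence.* Let $t\le n-2$ be large and successful. Write $x:=x_{t+1}$, $x':=x_{t+2}$ and $b:=b_n$. Lemma 2.2, (2.3) and the monotonicity of $\tilde s_t$ give
$$
|f-\mu_t|+|f-g_t|+|f-g_{t+1}|\le Cb\,\tilde s_t\qquad\text{on }\mathcal X. \tag{C.2}
$$
By (C.1) and condition 2, $g_{t+1}$ has bounded second derivatives. A coordinate step of length $cA_{t+1}$ from $a_{t+1}$ then stays in $\mathcal X$ and increases $g_{t+1}$ by at least $c'A_{t+1}^2$. By Lemma C.1,
$$
g_{t+1}(x')\ge f_{t+1}^++c\,r_{t+1}/b^2.
$$
On the other hand, (C.2) and condition 1 give
$$
g_{t+1}(x')\le\mu_t(x')+Cb\tilde s_t(x')\le g_t(x)+Cb\tilde s_t(x')\le f_{t+1}^++Cb\{\tilde s_t(x)+\tilde s_t(x')\}.
$$
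Consequently,
$$
r_{t+1}\le Cb^3\max\{\tilde s_t(x),\tilde s_t(x')\}. \tag{C.3}
$$

Both points $y\in\{x,x'\}$ also satisfy
$$
\Delta(y)\le r_{t+1}+Cb\,\tilde s_t(y). \tag{C.4}
$$
For $x'$, this follows from $g_{t+1}(x')\ge f_{t+1}^+$ and (C.2). For $x$, either $f(x)=f_{t+1}^+$, or $f_{t+1}^+=f_t^+\le g_t(x)$ and (C.2) applies again.

Retain the point $y$ of the pair at which $\tilde s_t$ is larger. By (2.4), (C.3) and (C.4), $\rho(y)^2\le Cb^3\tilde s_t(y)$. All points retained from earlier pairs belong to $X_t$. The retained points are therefore $Cb_n^3$-admissible for $\tilde k$.

Choose $\alpha$ with $\lambda<\lambda_\alpha$. Proposition 3.3 gives $\rho_n\le\exp(-c\lambda^{n/40-o(n)})$, and (2.5) completes the proof. ∎

### C.3 Proof of Theorem 4.4

Under a Matérn prior, the EI queries are almost surely dense (Vazquez and Bect, 2010, Theorem 7). Hence $r_t\to0$, and Lemma C.1 applies.

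*A lower bound on the criterion.* Restricting the expectation that defines EI to $Z>0$ gives
$$
\operatorname{EI}_t(y)\ge\tfrac12\{\mu_t(y)-f_t^+\}+s_t(y)/\sqrt{2\pi}.
$$
Let $i$ attain the maximum in the definition of $A_t$. Take $y=a_t\pm\eta A_te_i$, with the sign of $\partial_i\mu_t(a_t)$. Taylor's formula, applied to $\mu_t$ and to the functions in the unit ball of $\mathcal H$ that vanish on $X_t$, gives
$$
\mu_t(y)-f_t^+\ge\eta A_t|\partial_i\mu_t(a_t)|-C\eta^2A_t^2,\qquad s_t(y)\ge\eta A_tG_{t,i}-C\eta^2A_t^2.
$$
For a small fixed $\eta$ and all large $t$, the point $y$ lies in $\mathcal X$, and
$$
\operatorname{EI}_t(x_{t+1})\ge cA_t^2\ge c'r_t/b_t^2. \tag{C.5}
$$

*An admissible sequence.* EI vanishes on $X_t$ and is positive elsewhere, so $s_t(x_{t+1})>0$. The variable $Z_t:=(f-\mu_t)(x_{t+1})/s_t(x_{t+1})$ is standard normal, so $|Z_t|\le b_t$ for all large $t$. The posterior update formula gives $|\mu_{t+1}-\mu_t|\le|Z_t|s_t$.

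Let $n$ be large. We may assume $0<r_n\le1$. Put $W:=\log(n/r_n)$ and $b:=b_n$. Consider $t_0\le t\le n-2$, where $t_0$ is large but independent of $n$, and write $x:=x_{t+1}$, $x':=x_{t+2}$. We use the elementary bounds
$$
(\mu_t-f_t^+)_+\le\operatorname{EI}_t\le(\mu_t-f_t^+)_++s_t. \tag{C.6}
$$
Since $x$ maximizes $\operatorname{EI}_t$,
$$
\mu_t(x')-f_t^+\le\operatorname{EI}_t(x)\le f_{t+1}^+-f_t^++(b+1)s_t(x).
$$
Applying (C.6) at time $t+1$, together with $|\mu_{t+1}-\mu_t|\le bs_t$, we obtain
$$
\operatorname{EI}_{t+1}(x')\le(b+1)\{s_t(x)+s_t(x')\}.
$$
Thus (C.5) gives
$$
r_{t+1}\le Cb^3\max\{s_t(x),s_t(x')\}. \tag{C.7}
$$

For $t_0\le j<n$, (C.5) also gives $\operatorname{EI}_j(x_{j+1})\ge e^{-W}$. Since $s_j\le1$ and $\mathsf E(Z-u)_+\le e^{-u^2/2}$ for $u\ge0$, it follows that
$$
f(x_{j+1})\ge\mu_j(x_{j+1})-bs_j(x_{j+1})\ge f_j^+-(b+\sqrt{2W})\,s_j(x_{j+1}).
$$
Use this with $j=t+1$ for $x'$. For $x$, either $f(x)=f^+_{t+1}$, or $f_{t+1}^+=f_t^+$ and we use $j=t$. In all cases,
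$$
\Delta(y)\le r_{t+1}+(b+\sqrt{2W})\,s_t(y),\qquad y\in\{x,x'\}. \tag{C.8}
$$

For every even $t$, retain the point of the pair at which $s_t$ is larger. By (C.7) and (C.8), we obtain at least $n/3$ points that are admissible for $k$ with $\Lambda=C(b_n^3+\sqrt W)$.

*Counting.* By (2.5), every retained point satisfies $\log(1/\rho)\le W+C$. Proposition 3.3(2) therefore allows only $O(\log W)$ retained points with $\rho\le\Lambda^{-K}$. Proposition 3.4 bounds the number of the others. Hence
$$
n/3\le C(b_n^3+\sqrt W)^{d/\nu}+C\log W.
$$
For large $n$, this forces $W\ge cn^{2\nu/d}$. Since $r_n=ne^{-W}$, the theorem follows. ∎

## Appendix D. Lower bounds

### D.1 Proof of Theorem 5.1

Write $x:=x_{t+1}$. Given $\mathcal F_t$ and $x$, the derivative $\partial_if(x)$ is Gaussian with standard deviation
$$
D_{t,i}=\sup\{\partial_ig(x):\|g\|_{\mathcal H}\le1,\ g|_{X_t}=0\}.
$$

*Test functions.* Suppose that $t\ge1$ and $x\notin X_t$. For a Matérn kernel, take a smooth function supported in the unit ball with nonzero $i$th derivative at the origin. Centering it at $x$ and rescaling it to radius $\operatorname{dist}(x,X_t)$ gives
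$$
D_{t,i}\ge c\operatorname{dist}(x,X_t)^{\nu-1}. \tag{D.1}
$$

For either kernel, let $\varrho$ be the lengthscale, put $v_j:=(x-x_j)/\|x-x_j\|$, and take
$$
g(y):=\{e_i\cdot(y-x)\}\,\exp\Bigl(-\frac{\|y-x\|^2}{2\varrho^2}\Bigr)\prod_{j=1}^tv_j\cdot(y-x_j).
$$
This function vanishes on $X_t$, and $\partial_ig(x)=\prod_j\|x-x_j\|$.

In the squared-exponential RKHS, the function $(y-x)^\gamma\exp\{-\|y-x\|^2/(2\varrho^2)\}$ has norm $\varrho^{|\gamma|}\sqrt{\gamma!}$ for each multi-index $\gamma$. The polynomial factor of $g$ has degree $t+1$ in $y-x$, and the absolute values of its coefficients sum to at most $C^t$. Thus $\|g\|\le(Ct)^t$ in that space, which embeds continuously into every Matérn RKHS. For both kernels, therefore,
$$
D_{t,i}\ge(Ct)^{-t}\prod_{j=1}^t\|x-x_j\|. \tag{D.2}
$$

*Anticoncentration.* The standard deviations $D_{t,i}$ are positive at the first query and at every later new point. Almost surely, no query point has a vanishing partial derivative. Moreover,
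$$
\mathsf P\bigl(|\partial_if(x_{t+1})|<t^{-2}D_{t,i}\bigr)\le t^{-2},
$$
so these events occur only finitely often for every $i$.

If $x^\star$ is not a vertex, then $\partial_if(x^\star)=0$ for some $i$. Hence $x^\star$ is never queried. Since $\nabla f$ is Lipschitz, for all large $t$,
$$
C\rho(x_{t+1})\ge|\partial_if(x_{t+1})|\ge t^{-2}D_{t,i}. \tag{D.3}
$$

*Recursions.* Put $L_t:=\log(\sqrt d/\rho_t)\in[0,\infty)$. If $\rho(x_{t+1})\ge\rho_t/2$, then $L_{t+1}\le L_t+\log2$. Otherwise, $\|x_{t+1}-x_j\|\ge\rho_j/2$ for every $j\le t$, and we use (D.1)–(D.3). In either case, for all large $t$,
$$
L_{t+1}\le\sum_{j\le t}L_j+Ct\log t, \tag{D.4}
$$
and, for a Matérn kernel,
$$
L_{t+1}\le(\nu-1)L_t+C\log t. \tag{D.5}
$$
By (D.4), the partial sums of $(L_t)$ at most double at each step, up to an additive $Ct\log t$. Hence $L_n=O(2^n)$. By (D.5), $L_n=O((\nu-1)^n)$ in the Matérn case. The lower bound in (2.5) completes the proof. ∎

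**Remark D.1 (Smoothness at most two).** Let $k$ be Matérn with $1<\nu\le2$. Lemma 2.1 and (D.1) hold with the same proofs, and $\nabla f$ is Hölder of every order $\gamma<\nu-1$. Replacing $\rho$ by $\rho^\gamma$ in (D.3) gives $L_{t+1}\le\gamma^{-1}(\nu-1)L_t+C\log t$. Letting $\gamma\uparrow\nu-1$ shows that $L_n\le e^{o(n)}$ for every policy, almost surely when $x^\star$ is not a vertex.

### D.2 Proof of Theorem 5.2

Some $y\in\mathcal X$ is at distance at least $ct^{-1/d}$ from $X_t$. By (2.2), $s_t(y)\ge ct^{-\nu/d}$. By (C.1), $f_t^+-\mu_t(y)\le C$. Therefore
$$
\operatorname{EI}_t(x_{t+1})\ge s_t(y)\,\mathsf P\{Z\ge1+C/s_t(y)\}\ge\exp(-C't^{2\nu/d}).
$$

Suppose that $t$ is large and $L_{t+1}>L_t$. Then $\operatorname{dist}(x_{t+1},X_t)\le2\rho_t$. The functions $\mu_t$ are uniformly Lipschitz and are at most $f_t^+$ on $X_t$. Together with $s_t\le C\operatorname{dist}(\cdot,X_t)$ and (C.6), this gives $\operatorname{EI}_t(x_{t+1})\le C\rho_t$.

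Comparing the two bounds yields $L_t\le Ct^{2\nu/d}$, and (D.5) then gives $L_{t+1}\le C't^{2\nu/d}$. This holds at every large time at which $(L_t)$ increases. Hence $L_n=O(n^{2\nu/d})$, and (2.5) proves the theorem. ∎
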